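# On the existence of a limiting distribution of trial points for one-dimensional P-algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the trial points of the one-dimensional P-algorithm with a fixed parameter $\epsilon$ have a limiting distribution. The answer depends on a critical Hölder exponent determined by the statistical model. For the smooth function model the exponent is $1/2$. For the Wiener model it is given by the growth rate of products of two explicit matrices, and it lies between $1.40$ and $1.46$. Above the critical exponent, a limit can exist only if the objective function $f$ is constant (smooth model) or $(f-\min f+\epsilon)^2$ is a polynomial of degree at most two (Wiener model). For every exponent below the critical one, there are objective functions for which a limit exists however ties are broken. On the sample functions of its own model, with leftmost or random tie-breaking, each algorithm almost surely has no limiting distribution.

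**Keywords:** optimization, statistical models, distribution of trial points, interval splitting.

## 1. Introduction

A statistical model determines how a global optimization algorithm divides its observations between promising and unpromising regions. For the P-algorithm in one dimension, two models are standard. One is the Wiener process (Kushner, 1964; Žilinskas, 1981). The other is a stationary Gaussian process with smooth sample functions, Calvin and Žilinskas (1999).

The two versions were compared by Calvin and Žilinskas (2000). They showed that ratios of subinterval lengths asymptotically agree, within a factor of two on either side, with a density of trial points proportional to $(f-\min f+\epsilon)^{-\beta}$. Here $\beta=2$ for the Wiener model and $\beta=1/2$ for the smooth model. Their rule for choosing $\epsilon$ rests on this estimate. Later work has concentrated on accelerating the convergence of the error, for example by letting $\epsilon$ decrease (Calvin, 2011; Calvin, Chen and Žilinskas, 2012); see the survey by Calvin (2016). To our knowledge, the factor-of-two estimate is still the best description of the trial points for fixed $\epsilon$. Whether they have a limiting distribution at all does not seem to have been asked.

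A related question has been studied for splitting in fixed proportions. Kakutani (1976) proved that repeatedly splitting all longest subintervals gives uniformly distributed partitions. Smilansky (2020) extended this to substitution schemes and showed that the frequencies of the different types of pieces can oscillate when the scales are commensurable. The oscillation found below has a similar origin. In the P-algorithm, however, the proportions depend on the objective function and on the current record, and the problem is to decide which functions can cancel the oscillation.

In the present paper we determine, for each model, the exact Hölder exponent above which cancellation is impossible outside an explicit finite-dimensional family. Thus the model, which affects the error bounds only through a constant, changes a critical exponent for the trial points.

## 2. P-algorithm

Let $f$ be continuous on $[0,1]$ with minimum $M$, and fix $\epsilon>0$. The minimizer need not be unique. The first trial points are $x_0=0$ and $x_1=1$. The points $x_0,\dots,x_n$ define a partition $\mathcal P_n$ into $n$ subintervals, called *cells*. Put
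$$\Delta_n=\min_{0\le i\le n}f(x_i)-M,\qquad g=f-M+\epsilon,\qquad g_n=g-\Delta_n .$$

We write W for the algorithm based on the Wiener model and S for the one based on the smooth model, both as given in Calvin and Žilinskas (2000). Their criteria for a cell $I=[a,b]$ are, respectively,
$$\rho_n(I)=\frac{b-a}{g_n(a)g_n(b)},\qquad \rho_n(I)=\frac{2(b-a)}{\sqrt{g_n(a)}+\sqrt{g_n(b)}} .$$
The factor $2$ is only a normalization. At step $n$, a cell of $\mathcal P_n$ with the largest criterion is split into a left child $I_0$ and a right child $I_1$. The new point is determined by
$$\frac{b-x_{n+1}}{x_{n+1}-a}=\left(\frac{g_n(b)}{g_n(a)}\right)^{q\beta},\qquad 
(\beta,q)=\begin{cases}(2,\tfrac12)&\text{for W},\\ (\tfrac12,1)&\text{for S}.\end{cases}\tag{2.1}$$

A *run* is a sequence obtained in this way, with any resolution of ties. It has a *limiting distribution* if the measures $\nu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$ converge weakly. The natural candidate for the limit is the normalization of
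$$\mu(dx)=g(x)^{-\beta}\,dx .$$

For $0<\gamma\le1$, let $C^\gamma$ be the class of Hölder functions with exponent $\gamma$. For $1<\gamma<2$, it is the class of functions with derivative in $C^{\gamma-1}$.

We now define the critical exponents. Let
$$A_0=\begin{pmatrix}1&-1/4\\0&-1/4\end{pmatrix},\qquad A_1=\begin{pmatrix}-1/4&0\\-1/4&1\end{pmatrix}.$$
For $\omega\in\{0,1\}^k$ put $A_\omega=A_{\omega_1}\cdots A_{\omega_k}$. Let $\Sigma_k$ be the sum of the absolute values of all entries of these $2^k$ matrices. This sequence is submultiplicative, so
$$\lambda=\lim_{k\to\infty}\Sigma_k^{1/k}=\inf_k\Sigma_k^{1/k}$$
exists. It is the 1-norm joint spectral radius used in the theory of subdivision schemes, Jia (1995). Define
$$\gamma_*=1+\log_2\lambda\ \text{ for W},\qquad \gamma_*=\tfrac12\ \text{ for S}.$$

For a row vector $\ell$, let $N_k(\ell)=\sum_{\omega\in\{0,1\}^k}|\ell A_\omega|_1$. The second assertion below is a standard consequence of irreducibility, cf. Protasov (1997); we include the short proof.

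LEMMA 2.1 *We have $190/143\le\lambda\le93/68$, and hence $1.40<\gamma_*<1.46$ for W. There is $c_1>0$ such that $N_k(\ell)\ge c_1\lambda^k|\ell|_1$ for all $k$ and $\ell$.*

**Proof.** Use the coordinates $s=\ell_1+\ell_2$, $d=\ell_1-\ell_2$ and the norm
$$V(\ell)=20\max(|s|,|d|)+9|s|+5\max(|s|/2,|d|).$$
The coordinates of $\ell A_0$ and $\ell A_1$ are $\frac14(s\pm2d,\,2d\pm3s)$. Therefore
$$V(\ell A_0)+V(\ell A_1)=20\max(|s|,|d|)+10|s|+9\max\Big(\tfrac{|s|}2,|d|\Big)+5\max\Big(\tfrac{3|s|}2,\tfrac{5|s|+6|d|}8,|d|\Big).$$
In the positive quadrant, both functions are linear between consecutive rays through $(2,0)$, $(2,1)$, $(2,2)$, $(6,7)$, $(2,5)$, $(0,1)$. On these rays the ratio of the second to the first equals
$$\tfrac43,\quad\tfrac43,\quad\tfrac{93}{68},\quad\tfrac{308}{229},\quad\tfrac{190}{143},\quad\tfrac{34}{25}.$$
Iteration gives the bounds on $\lambda$.

Since $|\ell A_0|_1+|\ell A_1|_1\ge|\ell|_1$, we have $N_{k+1}\ge N_k$. Thus
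$$2N_{k+1}(\ell)\ge N_k(\ell)+N_k(\ell A_0)+N_k(\ell A_1).$$
The left eigendirections of $A_0$ are $(0,1)$ and $(5,-1)$, and those of $A_1$ are $(1,0)$ and $(-1,5)$. None is common, so $\ell,\ell A_0,\ell A_1$ span the plane when $|\ell|_1=1$. By compactness, the coordinate vectors are combinations of these three vectors with uniformly bounded coefficients. Hence $\lambda^k\le\Sigma_k\le CN_{k+1}(\ell)$. ■

## 3. Asymptotic distribution of trial points

Our main result is as follows. Call $f$ *exceptional* for S if it is constant, and *exceptional* for W if $g^2$ is a polynomial of degree at most two.

THEOREM 3.1 *Fix $\epsilon>0$ and one of the algorithms W, S.*

*(a) Let $f\in C^\gamma$ with $\gamma>\gamma_*$. If some run has a limiting distribution, then $f$ is exceptional and that run finds a global minimizer in finitely many steps. The run that resolves ties in favor of the leftmost cell never has a limiting distribution. For S it suffices that the modulus of continuity of $f$ be $o(\sqrt h)$.*

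*(b) If $f$ is exceptional and attains its minimum at $0$ or $1$, and ties are resolved uniformly at random, then a limiting distribution exists almost surely.*

*(c) For every $0<\gamma<\gamma_*$ there is $f\in C^\gamma$ for which every run has a limiting distribution.*

EXAMPLE 3.1 *For $f(x)=(x-1/2)^2$, neither algorithm has a limiting distribution, whatever the value of $\epsilon$ and the rule for ties.*

EXAMPLE 3.2 *For $f(x)=x$ or $f(x)=\sqrt{\epsilon^2+x^2}$, algorithm W with random ties almost surely has a limiting distribution. Algorithm S has none.*

Theorem 3.1 is proved in Sections 4 and 5. We first describe the oscillation of $\nu_n$ and the constraint that convergence imposes. The *depth* of a cell is the number of its ancestors. If $x$ is not a trial point, let $J_k(x)$ be the cell of depth $k$ containing it.

Call a run *balanced* if, for some $n_0$ and all $k\ge0$, the cells of $\mathcal P_{2^kn_0}$ have equal $\mu$-measure. From step $n_0$ on, such a run proceeds in *rounds*. Each round splits every cell once, into parts of equal $\mu$-measure.

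THEOREM 3.2 *Let $f\in C^\gamma$ for some $\gamma>0$, and consider any run of W or S. The limit*
$$\varphi(x)=\lim_{k\to\infty}\log_2\big(2^k\mu(J_k(x))\big)$$
*exists uniformly off the trial points. Call $\theta$ regular if $\mu\{x:\varphi(x)-\theta\in\mathbb Z\}=0$; all but countably many $\theta$ are regular.*

*(i) For every regular $\theta$, the probability measure $\nu^\theta$ proportional to $2^{\{\theta-\varphi(x)\}}\mu(dx)$ is a limit point of $(\nu_n)$, where $\{\cdot\}$ is the fractional part. If every $\theta$ is regular, there are no other limit points.*

*(ii) If a limiting distribution exists, then it is proportional to $\mu$ and the run is balanced.*

**Proof.** We may take $\gamma\le1$. At the points already observed, $\epsilon\le g_n\le\max g$. Hence $\rho_n(I)$ is comparable to the length $|I|$, and a child has at least a fixed fraction of the length of its parent. The parent of any cell of $\mathcal P_n$ had the largest criterion at an earlier step. It follows that all cells of $\mathcal P_n$ have length comparable to $1/n$. In particular, $\Delta_n\to0$, and $\rho_n(I)/\mu(I)\to1$ uniformly over $I\in\mathcal P_n$.

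By (2.1), $\mu(I_j)/\mu(I)=\frac12+O(|I|^\gamma)$. Lengths decrease geometrically with depth, so the limit defining $\varphi$ is uniform. Let $\tau_n=\max_{I\in\mathcal P_n}\mu(I)$. Considering again the step at which the parent was split, we obtain
$$\big(\tfrac12-o(1)\big)\tau_{n-1}\le\mu(I)\le\tau_n,\qquad I\in\mathcal P_n. \tag{3.1}$$

Suppose that along a subsequence we have numbers $\tau\in[\tau_n,\tau_{n-1}]$ with $\log_2\tau\to\theta$ modulo $1$, where $\theta$ is regular. Let $I^n(x)$ be the cell of $\mathcal P_n$ containing $x$. The number $\log_2(\tau/\mu(I^n(x)))$ lies in $[0,1+o(1)]$ by (3.1), and it tends to $\theta-\varphi(x)$ modulo $1$. It therefore tends to $\{\theta-\varphi(x)\}$ almost everywhere. For continuous $u$,
$$\tau\sum_{i=1}^nu(x_i)=\int u(x)\frac{\tau}{\mu(I^n(x))}\,\mu(dx)+o(1)\to\int u\,2^{\{\theta-\varphi\}}d\mu .$$
Thus $\nu_n\to\nu^\theta$ along the subsequence. The choices $\tau=2^{\theta-k}$ and $\tau=\tau_n$ give the two assertions of (i).

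Now let $\nu_n\to\nu$. For almost every $\theta$, the measure $2^{\{\theta-\varphi\}}\mu$ is a multiple of $\nu$. Integrating over $\theta\in[0,1]$ shows that $\mu$ is a multiple of $\nu$. Consequently, for some $\theta_0$, we have $\varphi\in\theta_0+\mathbb Z$ almost everywhere.

On a cell $I$ of sufficiently large depth $m$, the oscillation of $\varphi$ is less than $1$. So $\varphi$ equals a constant $\varphi_I$ almost everywhere on $I$. Counting descendants gives
$$\int_I\frac{\mu(dx)}{2^k\mu(J_k(x))}=2^{-m},\qquad k\ge m,$$
and in the limit $\mu(I)=2^{\varphi_I-m}$. Thus all deep cells are split into parts of equal measure, and their measures lie in $2^{\theta_0+\mathbb Z}$. Since $\rho_n/\mu\to1$, eventually only cells of largest measure are split. Hence the run is balanced. ■

The same proof sharpens the factor-of-two estimate. Let $x,z$ not be trial points, and suppose that $\delta=\{\varphi(x)-\varphi(z)\}\neq0$. Then
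$$\frac{|I^n(x)|}{|I^n(z)|}\left(\frac{g(z)}{g(x)}\right)^\beta$$
has exactly the two limit points $2^\delta$ and $2^{\delta-1}$. Indeed, (3.1) and the definition of $\varphi$ allow no others, and the ratio is asymptotically halved whenever $I^n(x)$ is split.

COROLLARY 3.1 *Let ties be resolved by the leftmost rule or uniformly at random. Almost surely, W has no limiting distribution on a Wiener path. The same holds for S on any process whose paths are almost surely continuously differentiable and nonconstant, in particular on its own model.*

**Proof.** The statement about S follows from Theorem 3.1(a).

For W, let $E_n$ be the event that step $n$ gives $\mu(I_0)=\mu(I_1)$ and that $f$ attains its minimum outside the interior of $I_0$. Wiener paths are Hölder, so by Theorem 3.2 convergence implies that some $E_n$ occurs.

Condition on the observations up to $x_{n+1}$ and on the path outside the interior of $I_0$, and let $m$ be the minimum of that part of the path. On $I_0$, the path is a Brownian bridge between given values. It is therefore the sum of a tent function with a Gaussian coefficient and an independent remainder.

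On $E_n$, we have $f\ge m$ on $I_0$, and $\int_{I_0}(f-m+\epsilon)^{-2}dx$ has a prescribed value. Given the remainder, this integral is strictly decreasing in the coefficient as long as $f\ge m$. At most one value of the coefficient is possible, so $P(E_n)=0$. ■

## 4. Objective functions above the critical exponent

Introduce the variable $t=\mu([0,x])$, and regard
$$\eta=\beta\log g,\qquad y=1/g$$
as functions of $t$. Then $dx/dt=e^\eta$, and $\eta$ has the same Hölder regularity as $f$. From now on $I=[a,b]$ is an interval of the $t$-axis, with length $h$, midpoint $c$ and halves $I_0,I_1$. Write $\langle w\rangle_I$ for the mean of a function $w$ over $I$, and define
$$Tw(I)=\langle w\rangle_I-\frac{w(a)+w(b)}2,\qquad Qw(I)=\log\big\langle e^{w-\langle w\rangle_I}\big\rangle_I,$$
$$Bw(I)=\langle w\rangle_{I_1}-\langle w\rangle_{I_0}-q\,\big(w(b)-w(a)\big).$$

The $x$-length of $I$ is $h\exp(\langle\eta\rangle_I+Q\eta(I))$. By (2.1), a cell $I$ chosen at step $n$ is split at $c$ if and only if
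$$B\eta(I)=Q\eta(I_0)-Q\eta(I_1)+q\beta\log\frac{1-\Delta_ny(b)}{1-\Delta_ny(a)}. \tag{4.1}$$
For W the criterion satisfies
$$\log\frac{\rho_n(I)}h=T\eta(I)+Q\eta(I)-\log\big[(1-\Delta_ny(a))(1-\Delta_ny(b))\big]. \tag{4.2}$$
For S, when $\Delta_n=0$,
$$\log\frac{\rho_n(I)}h=T\eta(I)+Q\eta(I)-\log\cosh\frac{\eta(b)-\eta(a)}2. \tag{4.3}$$

**Proof of Theorem 3.1(a).** Suppose that a run has a limiting distribution. By Theorem 3.2 it is balanced. At step $n_k=2^kn_0$, its cells form a uniform grid in $t$ with mesh $h_k=2^{-k}h_0$. Equation (4.1) holds for every interval of these grids. All estimates below are uniform over these intervals.

*The smooth model.* The oscillation of $\eta$ on $I$ is $o(\sqrt h)$, and so is $\Delta_n$ at the step when $I$ is split. The quantity $Q\eta$ is at most a constant times the squared oscillation. Hence (4.1) gives $B\eta(I)=o(h)$.

Let $p=\eta(a)-\langle\eta\rangle_I$ and $r=\eta(b)-\langle\eta\rangle_I$, and use subscripts for the same quantities on $I_0$ and $I_1$. Since $q=1$,
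$$p_0=\frac{p+r}2+o(h),\qquad r_1=\frac{p+r}2+o(h),\qquad r_0-p_1=r-p+o(h).$$
Now $p^2+r^2=2\big(\frac{p+r}2\big)^2+\frac12(r-p)^2$ and $\frac12(r_0-p_1)^2\le r_0^2+p_1^2$. The triangle inequality gives
$$(p^2+r^2)^{1/2}\le(p_0^2+r_0^2+p_1^2+r_1^2)^{1/2}+o(h).$$

Let $E(h)$ be the maximum of the left side over the grid with mesh $h$. Then $E(h)\le\sqrt2\,E(h/2)+o(h)$, while $E(h)=o(\sqrt h)$ by assumption. Iteration yields $E(h)=o(h)$. The sum of the absolute increments of $\eta$ over the grid therefore tends to zero, and $f$ is constant.

*The Wiener model.* Write $\gamma=1+\alpha$, with $\alpha<1$ and $\lambda<2^\alpha$. We first improve the regularity of $\eta$, and then derive two differential equations for it.

For $w\in C^1$, let $D=(w(b)-w(a))/h$ and $T=Tw(I)$. For this model define
$$X(I)=\begin{pmatrix}p\\r\end{pmatrix}=\begin{pmatrix}D+6T/h-w'(a)\\ w'(b)-D+6T/h\end{pmatrix}.$$
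Since $q=1/2$, we have $Bw(I)=T_1-T_0$. With $e=w(c)-\frac12(w(a)+w(b))$, we also have $D_0=D+2e/h$, $D_1=D-2e/h$ and $2T=e+T_0+T_1$. Substitution gives the identities
$$X(I)=A_0X(I_0)+A_1X(I_1)+\frac{6Bw(I)}h\begin{pmatrix}1\\-1\end{pmatrix}, \tag{4.4}$$
$$16(T_0+T_1)=8T+h(r_0+p_1). \tag{4.5}$$

Apply them to $w=\eta$. A minimizer is either an endpoint or a zero of $f'$, so $\Delta_n=O(h^{1+\alpha})$. Taylor's formula gives, for any $t\in I$,
$$Q\eta(I)=\eta'(t)^2h^2/24+O(h^{2+\alpha}). \tag{4.6}$$
Using (4.6) on both halves with $t=c$, we obtain $B\eta(I)=O(h^{2+\alpha})$ from (4.1).

By assumption $X(I)=O(h^\alpha)$. After $j$ iterations of (4.4),
$$|X(I)|\le C\Sigma_j(2^{-j}h)^\alpha+C\sum_{i<j}\Sigma_i(2^{-i}h)^{1+\alpha}.$$
Since $\lambda<2^\alpha$, letting $j\to\infty$ gives $X(I)=O(h^{1+\alpha})$. By (4.5), $T_j=T/4+O(h^{2+\alpha})$ for $j=0,1$.

Consequently, as $I$ shrinks to a point $t$ belonging to no grid, $T\eta(I)/h^2$ tends to a limit $K(t)$, with error $O(h^\alpha)$. The function $K$ is bounded and continuous on the set of such points. Moreover,
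$$\eta'(b)-\eta'(a)=p+r-12T/h=-12\int_IK\,dt+O(h^{1+\alpha}).$$
Summing over finer grids shows that $\eta'$ is Lipschitz, with $\eta''=-12K$ almost everywhere. In particular, $\Delta_n=O(h^2)$.

Put $G=K+\eta'^2/24$, so that $24G=\eta'^2-2\eta''$ almost everywhere. By (4.2) and (4.6), for non-grid $t\in I$,
$$\log(\rho_n(I)/h)=h^2G(t)+2\Delta_ny(t)+o(h^2). \tag{4.7}$$

We now use the order in which the cells are split within a round. The functions
$$s\mapsto\Delta_{\lfloor(1+s)n_k\rfloor}/h_k^2,\qquad 0\le s\le1,$$
are nonincreasing and uniformly bounded. By Helly's theorem, they converge pointwise along a subsequence of $k$. Fix a continuity point $s\in(0,1)$ of the limit, and let $d$ be the value of the limit there.

Take non-grid points $t,t'$ and a small $\zeta>0$. Since $\nu_n$ converges to a measure with full support, for large $k$ some step between $(1+s-\zeta)n_k$ and $(1+s)n_k$ splits a cell $I$ within distance $\zeta$ of $t$. For the same reason, a later step of that round splits a cell $I'$ within distance $\zeta$ of $t'$. The two cells have equal length, and $I'$ was available when $I$ was chosen. Apply (4.7), let $k\to\infty$ along the subsequence, and then let $\zeta\to0$. This gives
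$$G(t)+2d\,y(t)\ge G(t')+2d\,y(t').$$

By symmetry, $G+2d\,y$ is constant. Since $y=e^{-\eta/2}$, this is a second-order differential equation for $\eta$ with a smooth right side. Hence $\eta$ is infinitely differentiable, and
$$G'=-2d\,y'. \tag{4.8}$$

For smooth $\eta$, expansion about the midpoint gives $T\eta(I)+Q\eta(I)=h^2G(c)+O(h^4)$, because the left side is even in $h$. As $B\eta(I)=T_1-T_0$, equation (4.1) becomes
$$G'(c)h^3/8=-\Delta_ny'(c)h+O(h^4).$$
Apply this to the same cells $I$ and take the same limits. We obtain
$$G'=-8d\,y'. \tag{4.9}$$

Equations (4.8) and (4.9) force $G$ to be constant. Direct differentiation, with $dt/dx=y^2$, gives
$$6G=\frac{y''}y=-g^3\frac{d^2g}{dx^2},\qquad \frac{d^3(g^2)}{dx^3}=\frac2{g^2}\,\frac d{dx}\Big(g^3\frac{d^2g}{dx^2}\Big). \tag{4.10}$$
Thus $G$ is constant exactly when $f$ is exceptional.

In that case the function
$$Y(h)=y(a)y(a+h)\int_a^{a+h}y^{-2}dt=h\,e^{T\eta(I)+Q\eta(I)}$$
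solves $Y''=6GY$, $Y(0)=0$, $Y'(0)=1$. It is therefore independent of $a$. Equation (4.1) now reduces to $\Delta_n(y(b)-y(a))=0$. If $f$ is not constant, some grid interval has $y(a)\ne y(b)$, so $\Delta_n=0$ from some step on. If $f$ is constant, this is trivial.

*Ties.* For both models we have shown that $f$ is exceptional, that eventually $\Delta_n=0$, and that all cells of a late round have the same criterion. Under the leftmost rule, each late round proceeds from left to right. At step $3n_k/2$, the left half of the $t$-interval then contains two thirds of the trial points. This contradicts Theorem 3.2(ii). ■

**Proof of Theorem 3.1(b).** Here $\Delta_n=0$ for all $n$. Every cell is split at its $t$-midpoint, and cells of equal $t$-length have equal criteria. This is obvious for S. For W it follows from (4.10) and the property of $Y$ just proved.

Since $\rho_n/\mu\to1$, the run is balanced, and for large $k$ the $2^k$ cells of depth $k$ are split in uniformly random order. Among the first $\lfloor s2^k\rfloor$ of them, the number lying in a fixed earlier cell is hypergeometric, with variance at most $2^k$. Apply Chebyshev's inequality and the Borel–Cantelli lemma for rational $s$, and then use monotonicity in $s$. Almost surely, the proportion of trial points in every fixed cell tends to its normalized $\mu$-measure. ■

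## 5. Objective functions below the critical exponent

We construct $\eta$ so that (4.1) holds on every dyadic interval and the criteria order each round evenly. The minimum is placed at $0$, so that $\Delta_n=0$.

It suffices to consider $\gamma$ close to $\gamma_*$. In particular, take $\gamma>1$ for W and $\gamma>1/4$ for S. Fix $\gamma<\gamma'<\gamma''<\gamma_*$ and put $\kappa=\min(\gamma,1)$. Then $2\kappa>\gamma'$.

All intervals in this section are dyadic subintervals of $[0,1]$. A continuous function $w$ is a *solution on $J$* if $Bw(I)=0$ for all $I\subseteq J$. The *data* of $w$ on $I$ are $(w(a),\langle w\rangle_I,w(b))$, together with $w'(a)$ and $w'(b)$ in the case of W.

LEMMA 5.1 *Arbitrary data on $J$ are attained by a solution on $J$ of class $C^{1/2}$ for S, and of class $C^{\gamma''}$ for W.*

**Proof.** For S, pass from data $(u,m,v)$ on an interval to the data
$$\Big(u,\ m-\frac{v-u}2,\ m\Big),\qquad\Big(m,\ m+\frac{v-u}2,\ v\Big) \tag{5.1}$$
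on its halves. This is the rule generating a coordinate of the C curve of Lévy (1938).

The quantity $(u-m)^2+(v-m)^2$ is halved at each step. Increments over dyadic intervals are therefore $O(\sqrt h)$, and the values extend by dyadic chaining to a function in $C^{1/2}$. The assigned means are consistent under averaging and differ from the endpoint values by $o(1)$. Hence they are the true means, and $Bw=0$ by (5.1).

For W, put $\alpha=\gamma''-1$, and use Lemma 2.1 to fix $k$ with $c_1\lambda^k\ge2^{\alpha k}$. The compact convex set
$$\Big\{\sum_{\omega\in\{0,1\}^k}A_\omega X_\omega:\ |X_\omega|_\infty\le1\Big\}$$
has support function $N_k$. It therefore contains the ball $|X|_\infty\le2^{\alpha k}$. Thus every vector $X$ can be written as $\sum A_\omega X_\omega$ with $|X_\omega|_\infty\le2^{-\alpha k}|X|_\infty$.

Start from the vector $X(J)$ of the given data, apply this decomposition every $k$ levels, and fill in the intermediate levels by summation. We obtain target vectors with
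$$X(I)=A_0X(I_0)+A_1X(I_1),\qquad X(I)=O(h^\alpha).$$

Suppose that the data on $I$ realize $X(I)$. In extending them to the halves, we may choose $T_0$, $T_1$ and $w'(c)$ freely. Take
$$T_0=T_1=T/4+h(r_0+p_1)/32,$$
using the target values of $r_0$ and $p_1$, and choose $w'(c)$ to realize $r_0$. The identities (4.4) and (4.5) involve only data. By (4.5) the target $p_1$ is realized, and by (4.4) so are $p_0$ and $r_1$.

Since $\alpha<1$, the recursion gives $T=O(h^{1+\alpha})$. Hence the assigned slopes at both ends of $I$ are $D+O(h^\alpha)$. They extend to a function in $C^\alpha$, and summing increments shows that the assigned values are those of a primitive of it. As before, the assigned means are the true means. Finally, $Bw(I)=T_1-T_0=0$. ■

LEMMA 5.2 *If $\gamma$ is sufficiently close to $\gamma_*$, there is a solution $w_0\in C^\gamma$ on $[0,1]$ with $w_0(0)=0$ and $w_0(t)\ge c_2t^\kappa$ for some $c_2>0$. It is of class $C^{\gamma'}$ on $[t_0,1]$ for every $t_0>0$.*

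**Proof.** For W take $w_0(t)=t$. For S, consider the cone $\mathcal C$ of data satisfying
$$\max(u,m,v)\le3\min(u,v),\qquad|u-v|\le m,\qquad\max(u,v)\le2m.$$
Such data are nonnegative. The left child $(u',m',v')$ in (5.1) satisfies
$$\begin{aligned}
3u'-m'&=\tfrac56(3u-m)+\tfrac16(3v-m),&3v'-m'&=2m-\tfrac12(u-v),\\
3u'-v'&=3u-m,&3v'-u'&=3m-u,\\
m'+u'-v'&=\tfrac12(3u-v),&m'-u'+v'&=2m-\tfrac12(u+v),\\
2m'-u'&=2m-v,&2m'-v'&=m+u-v.
\end{aligned}$$
All eight quantities are nonnegative on $\mathcal C$, and the right child is symmetric. Thus data in $\mathcal C$ generate a nonnegative solution. Rule (5.1) commutes with adding constants, so data in the interior of $\mathcal C$ generate a strictly positive solution.

Put $\sigma=2^{-\gamma}$. Generate $w_0$ on $[\frac12,\frac34]$ and $[\frac34,1]$ from the data
$$\big(2\sigma(1-\sigma),\ 2-\sigma-(1-\sigma)^2,\ \tfrac12\big),\qquad\big(\tfrac12,\ 2-\sigma+(1-\sigma)^2,\ 2(1-\sigma)\big).$$
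At $\gamma=1/2$ these are, to three decimals, $(0.414,1.207,0.5)$ and $(0.5,1.379,0.586)$. Both lie in the interior of $\mathcal C$, and they remain there for $\gamma$ near $1/2$. Also $Bw_0([\frac12,1])=0$.

Extend $w_0$ by $w_0(t/2)=\sigma w_0(t)$ and $w_0(0)=0$. This is consistent at $t=1$. The means over the two halves of $[0,1]$ are then $\sigma$ and $2-\sigma$, so $Bw_0([0,1])=0$. Scaling gives $Bw_0=0$ on all remaining intervals, together with the stated lower bound and regularity. ■

**Proof of Theorem 3.1(c).** Applying Lemma 5.1 on the two halves of $[0,1]$, choose $\chi,\psi\in C^{\gamma''}$ that have zero data on $[0,1]$ and are solutions on each half, with the following further data:

- $\chi(\frac12)=0$, and the means of $\chi$ over the halves are $-\frac12$ and $\frac12$;
- $\psi(\frac12)=-2$, and both means of $\psi$ are zero.

For W, let both derivatives vanish at $\frac12$. Denote by $\chi_I,\psi_I$ the copies on $I$ obtained by an increasing affine change of variable and extended by zero. The extensions belong to $C^{\gamma''}$.

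By construction, $B\chi_I(J)$ equals $1$ for $J=I$ and $0$ otherwise, and $B\psi_I=0$. Furthermore, $T\psi_I(J)$ vanishes unless $J\subsetneq I$, and it equals $1$ on the two halves of $I$.

We use the following estimate for $s\in\{\gamma,\gamma'\}$, and its analogue for $\psi$:
$$\Big\|\sum_Ie_I\chi_I\Big\|_{C^s}\le C\sup_I|e_I|\,|I|^{-s}. \tag{5.2}$$
Indeed, let the supremum be $1$. For S, the sum over depth $k$ has increments over distance $h$ bounded by $C\min(2^{-ks},2^{k(\gamma''-s)}h^{\gamma''})$. The sum of these bounds is $O(h^s)$. For W, apply the same argument to the derivatives.

*A solution that orders the cells evenly.* Let $\xi_I$ be independent and uniform on $[0,1]$, and put
$$w_1=\sum_I\xi_I|I|^\gamma\psi_I,\qquad Z(J)=Tw_1(J)/|J|^\gamma.$$
Then $w_1$ is a solution in $C^\gamma$. The variable $Z(J)$ is a sum over the ancestors of $J$. The parent contributes its own $\xi$. The $j$-th ancestor contributes its $\xi$ times a coefficient that is $O(2^{-j(\gamma''-\gamma)})$ and depends only on the relative position of $J$ in that ancestor.

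Let $Z_m(J)$ be the sum of the first $m$ contributions. Among the intervals $J$ of depth $k$, the blocks of values $Z_m(J)$ under different ancestors of depth $k-m$ are independent and identically distributed. Fix an interval $U$. By Chebyshev's inequality and the Borel–Cantelli lemma, the empirical distribution function of $Z_m(J)$ over the $J\subset U$ of depth $k$ converges almost surely as $k\to\infty$. The limit $F_m$ does not depend on $U$. It has Lipschitz constant at most $1$, because of the contribution of the parent.

Since $Z_m\to Z$ uniformly, the empirical distribution functions of $Z$ converge almost surely, for all $U$, to one continuous distribution function $F$. Fix a realization with this property.

*The nonlinear equation.* Choose $L$ so large that $w=w_1+Lw_0$ satisfies $w(t)\ge t^\kappa$. Note that $w(0)=0$. For small $\delta>0$ and $\|z\|_{C^{\gamma'}}\le\delta$, put $\eta=\delta w+z$ and
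$$\Phi(z)=\sum_I\big(Q\eta(I_0)-Q\eta(I_1)\big)\chi_I .$$
The derivative of $Q\eta(I)$ in a direction $u$ is $\langle ue^\eta\rangle_I/\langle e^\eta\rangle_I-\langle u\rangle_I$. It is bounded by a constant times the product of the oscillations of $\eta$ and $u$ on $I$. The oscillation of $\eta$ is at most $C\delta h^\kappa$, and $2\kappa>\gamma'$. Therefore (5.2) gives
$$\|\Phi(z)\|_{C^{\gamma'}}\le C\delta^2,\qquad\|\Phi(z)-\Phi(\tilde z)\|_{C^{\gamma'}}\le C\delta\,\|z-\tilde z\|_{C^{\gamma'}}.$$

For small $\delta$, the map $\Phi$ has a fixed point $z$. Since $Bw=0$, the corresponding $\eta\in C^\gamma$ satisfies
$$B\eta(I)=Q\eta(I_0)-Q\eta(I_1)\quad\text{for all }I. \tag{5.3}$$
Also $|z(t)|\le C\delta^2t^\kappa$, so $\eta\ge0=\eta(0)$ for small $\delta$.

*The objective function.* Define
$$x(t)=\frac{\int_0^te^\eta}{\int_0^1e^\eta},\qquad f(x(t))=\epsilon\,e^{\eta(t)/\beta}.$$
Then $f\in C^\gamma$, $M=f(0)=\epsilon$, $g=f$ and $\Delta_n=0$. The present $t$ and $\eta$ differ from those of Section 4 only by a constant factor and an additive constant, respectively.

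By (5.3) and (4.1), every run splits every cell at its $t$-midpoint. Since $\rho_n/\mu\to1$, for large $k$ the cells of depth $k$ are split at the steps $2^k\le n<2^{k+1}$. Their criteria do not depend on $n$, so they are split in nonincreasing order of criterion.

By (4.2) or (4.3), uniformly over $J\subset[t_0,1]$ for each $t_0>0$,
$$\log\frac{\rho_n(J)}{|J|}=\text{const}+\delta|J|^\gamma\tilde Z(J),\qquad\tilde Z(J)=Z(J)+o(1).$$
Indeed, $Tz$ and $Tw_0$ are $O(h^{\gamma'})$ there, and the nonlinear terms are $O(h^{2\kappa})$. As $t_0$ is arbitrary, the empirical distribution functions of $\tilde Z$ in every $U$ also converge to $F$. The convergence is uniform because $F$ is continuous.

At step $n$ of the round of depth $k$, there is a level $\zeta_n$ such that all cells of that depth with $\tilde Z>\zeta_n$ have been split, and none with $\tilde Z<\zeta_n$. The number of cells of $\mathcal P_n$ in $U$ is thus
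$$2^k|U|\big(2-F(\zeta_n)+o(1)\big),$$
however ties are resolved. Dividing by the same expression for $U=[0,1]$, we see that the proportion of trial points in $x(U)$ tends to $|U|$. Hence every run has a limiting distribution. ■

## 6. Conclusions

For fixed $\epsilon$ and a Hölder objective function, the only possible limiting density of trial points is proportional to $(f-M+\epsilon)^{-\beta}$. Above the critical exponent, the trial points fail to converge to it unless the function is exceptional. The uncertainty in the known factor-of-two estimate therefore reflects an actual oscillation of the algorithm. Below the critical exponent, there are functions whose roughness orders the observations evenly enough to give convergence.

The critical exponent is $1/2$ for the smooth function model and $1+\log_2\lambda\in(1.40,1.46)$ for the Wiener model. We have not decided whether Theorem 3.1(c) holds at $\gamma=\gamma_*$, and we know no closed form for $\lambda$.
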